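# Redirecting Temporal Score Rescaling with Exponentially Little Mass in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what Temporal Score Rescaling (TSR) can guarantee about global structure when the dimension is large and the rescaling is weak. We study the continuous-time sampler, deterministic or stochastic, with bounded parameters and exact scores. The data is a Gaussian mixture with known component variance and centres of norm $O(\sqrt d)$. Let $a$ be the variance that TSR is asked to remove from each coordinate. Up to $O(\sqrt{|a|})$ per coordinate, TSR preserves the mean and does not move the total variance in the wrong direction.

For centre distributions with bounded posterior covariance and total variance of order $d$, these are the only constraints. If $|a|$ is small and the dimension and initial noise are large, altering an exponentially small fraction of the data sends TSR close, in per-coordinate Wasserstein distance, to any such target that obeys both. Dimension $\mathrm{poly}(1/|a|)$ suffices when the target has the covariance of the data. Dimension $\exp(\Theta(1/|a|))$ is necessary and sufficient to change the covariance by a constant per coordinate. In particular, sharpening can make samples exponentially less likely.

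## 1 Introduction

Temperature sampling lets the user of a generative model trade diversity for likelihood. For diffusion and flow models, Xu et al. (2025) propose to do this by multiplying the score by a factor that tends to one at high noise. Their method, TSR, is designed to act locally: it should narrow or widen each mode and keep the locations and weights. They prove exactness for one isotropic Gaussian, bound the score error for a fixed mixture as its components separate, and name the restriction to simple data as a limitation.

In this work, we ask how far the guarantee can be extended. A modest hope is that a weak rescaling moves any data distribution only slightly, measured per coordinate. The ideal local transformation has this property in every dimension.

We show that TSR does not, and we identify what remains. The results assume exact scores, bounded sampler parameters, and mixture centres of norm $O(\sqrt d)$.

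a) **Two guarantees always hold.** Up to an error that vanishes with the strength of the rescaling, the mean is preserved, sharpening does not increase the total variance, and flattening does not decrease it (Theorem 2).

b) **For regular data and targets, there is no third constraint.** For weak rescaling, and sufficiently large dimension and initial noise, planted mass $e^{-\Omega(d)}$ redirects TSR to any regular target allowed by (a) (Theorem 1). Regularity is mainly a bound on posterior covariances, which bounded product measures satisfy.

c) **The temperature control can act in reverse.** On slightly contaminated binary data in high dimension, sharpening produces approximately uniform noise of exponentially lower likelihood (Corollary 4).

The construction plants a trail of distributions from the data to the target. TSR keeps its sample slightly colder or hotter than the model expects, so the posterior always favours a point a little further along the trail.

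## 2 Prior Art

**Temperature Scaling in Diffusion Models.** The closest work is Xu et al. (2025). Goyal and Yadav (2026) describe the noisy score of a globally tempered law and recover the TSR factor for Gaussians. Li et al. (2026) combine score scaling with a time shift. Skreta et al. (2025) and Kim et al. (2026) correct tempered dynamics with importance weights. We study a different object: the set of outputs that the uncorrected sampler can produce from nearly identical data.

**Failures of Steering.** Shih et al. (2023) distinguish stepwise from joint temperature scaling. Mattei and Loureiro (2026) give an autoregressive model whose entropy is not monotone in the stepwise temperature. Chidambaram et al. (2024) show that guidance can miss its intended distribution and, when strong, amplify score error. Our examples use exact scores and arbitrarily weak steering.

**Score Error and Hidden Structure.** General analyses bound sampling error by accumulated score error (Chen et al., 2023; Liang et al., 2024). Xun and Price (2026) use planted structure that is hidden at most noise levels to prove query lower bounds.

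**Tools.** We use the entropy identity for two diffusions with different drifts (see Bogachev et al., 2016). Our covariance hypothesis and third-moment estimate come from stochastic localization (Eldan, 2013; Chen and Eldan, 2022). The Lipschitz flow argument follows Kim and Milman (2012). Wang and Vastola (2024) study the near-linearity of denoisers at high noise, of which we need a dimension-free form.

## 3 Analysis

This section gives intuition only. The proofs do not depend on it.

### 3.1 A Toy Distribution

Let $t$ denote the component variance plus the added noise variance. TSR multiplies the score by $t/(t-a)$, where $a$ is the variance to be removed.

Suppose the centres are drawn from a mixture of the laws $N(0,uI)$, with $u$ ranging over a fine grid in $[1/2,1]$ and almost all mass on $u=1$. In high dimension, likelihoods overwhelm the mixture weights. The posterior therefore selects $u\approx |x|^2/d-t$, and the score is approximately $-xd/|x|^2$. Along the deterministic sampler,
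$$
\frac{\mathrm du}{\mathrm d\log(1/t)}\approx-a .
$$
For $a>0$, TSR shrinks the sample slightly. The model then attributes it to a narrower component, and TSR shrinks it again. There is no restoring force until the trail ends.

### 3.2 Interpreting the Parameters

At high noise, the likelihood advantage that TSR gives a narrower component is of order $ad/t^2$. The penalty for changing the covariance is also of order $d/t^2$, so small changes of covariance can accumulate over many noise scales. Higher-order structure has a smaller penalty and is easier to change. Moving the mean by $\sqrt d$ has the larger penalty $d/t$, which is why the mean is protected.

## 4 Formulation

### 4.1 Preliminaries

Let $\pi$ be a compactly supported distribution of centres in $\mathbb R^d$. Put $p_t=\pi*N(0,tI)$ and $s_t=\nabla\log p_t$. The data distribution is $p_{\sigma^2}$.

After dividing by the signal coefficient, a diffusion or flow model at signal-to-noise ratio $\eta$ has marginal $p_t$ with $t=\sigma^2+1/\eta$. The factor of Xu et al. becomes
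$$
r_t=\frac{\eta\sigma^2+1}{\eta\sigma^2/k+1}=\frac{t}{t-a},
\qquad a=\sigma^2(1-1/k).
$$
With $\tau=T-t$, the sampler is
$$
\mathrm dX_t=\lambda r_t\,s_t(X_t)\,\mathrm d\tau+\sqrt\nu\,\mathrm dB_\tau,
\qquad \lambda=\frac{1+\nu}{2},\qquad X_T\sim p_T. \tag{1}
$$
The probability flow ODE is $\nu=0$, and the usual reverse SDE is $\nu=1$. We write $\mathrm{TSR}(\pi)$ for the law of $X_{\sigma^2}$.

The exact initialization ensures that $k=1$ reproduces the data. Starting from $N(0,TI)$ changes the output by a total variation distance that vanishes as $T\to\infty$.

Throughout, fix $K\ge3$ and assume
$$
1/K\le k\le K,\qquad k\ne1,\qquad 0<\sigma^2\le K,\qquad 0\le\nu\le K,\qquad T\ge\sigma^2 .
$$
We write $\mathrm{Var}=\operatorname{tr}\mathrm{Cov}$, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The intended output $\pi*N(0,\sigma^2I/k)$ lies within Wasserstein distance $W_2\le\sqrt{|a|d}$ of the data.

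**Definition.** A distribution $\pi$ is *regular* if it is supported in $B(0,K\sqrt d)$, has $\mathrm{Var}(\pi)\ge d/K$, and satisfies
$$
\mathrm{Cov}(\mu\mid \mu+\sqrt t\,G=x)\preceq KI\qquad\text{for all }t>0,\ x\in\mathbb R^d,
$$
where $\mu\sim\pi$ and $G\sim N(0,I)$ are independent.

Every product measure on $[-\sqrt K,\sqrt K]^d$ with total variance at least $d/K$ is regular, since its posteriors are product measures on the same cube. So is every rotation of one.

### 4.2 Redirecting the Sampler

**Theorem 1 (Redirection).** For every $\delta\in(0,1)$ there are $a_0,C_0>0$, depending only on $K$ and $\delta$, with the following property. Suppose $0<|a|\le a_0$, and let $\pi,\pi'$ be regular with
$$
\operatorname{mean}\pi'=\operatorname{mean}\pi,\qquad (k-1)\big(\mathrm{Var}\,\pi-\mathrm{Var}\,\pi'\big)\ge0. \tag{2}
$$
Set $D=|a|^{-C_0}$ if their covariances are equal, and $D=e^{C_0/|a|}$ otherwise. If $d\ge D^2$ and $T\ge D$, there is a distribution $\rho$ on $B(0,5K\sqrt d)$ such that
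$$
\tilde\pi=(1-w)\pi+w\rho,\qquad w=e^{-d/D},
$$
satisfies
$$
W_2\big(\mathrm{TSR}(\tilde\pi),\ \pi'*N(0,\sigma^2I)\big)\le\delta\sqrt d .
$$
Without the planted mass,
$$
W_2\big(\mathrm{TSR}(\pi),\ \pi*N(0,\sigma^2I)\big)\le\delta\sqrt d .
$$
If $\pi$ and $\pi'$ are finitely supported, so is $\rho$.

The distribution $\rho$ is explicit. It averages the laws of $\sqrt{1-\theta}\,\mu+\sqrt\theta\,\mu''$ over a grid of $\theta$, where $\mu\sim\pi$ and $\mu''$ is an independent, slightly rescaled sample from $\pi'$. The proof is in Appendix B.

### 4.3 What Cannot Be Changed

The converse needs no regularity.

**Theorem 2 (Guarantees for arbitrary centres).** Let $\pi$ be any distribution on $B(0,5K\sqrt d)$. Put $p=\pi*N(0,\sigma^2I)$ and $q=\mathrm{TSR}(\pi)$. For all $d$ and $T$, with $C=C(K)$:

(a) $\ |\operatorname{mean}q-\operatorname{mean}p|\le C\sqrt{|a|d}$.

(b) $\ \operatorname{sgn}(k-1)\,(\mathrm{Var}\,q-\mathrm{Var}\,p)\le C\sqrt{|a|}\,d$.

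(c) $\ \|\mathrm{Cov}\,q-\mathrm{Cov}\,p\|_*\le C\big(\sqrt{|a|}+|a|\log d\big)d$.

The proof is in Appendix A.

**Corollary 3 (Sharpness of Theorem 1).** Let $\pi,\pi',\rho$ be any distributions on $B(0,5K\sqrt d)$, and let $\delta,w\in[0,1]$. Suppose
$$
W_2\big(\mathrm{TSR}((1-w)\pi+w\rho),\ \pi'*N(0,\sigma^2I)\big)\le\delta\sqrt d .
$$
Then, with $\gamma=\delta+w+\sqrt{|a|}$,
$$
|\operatorname{mean}\pi'-\operatorname{mean}\pi|\le C\gamma\sqrt d,\qquad
\operatorname{sgn}(k-1)(\mathrm{Var}\,\pi'-\mathrm{Var}\,\pi)\le C\gamma d,
$$
$$
\|\mathrm{Cov}\,\pi'-\mathrm{Cov}\,\pi\|_*\le C(\gamma+|a|\log d)\,d .
$$

*Proof.* The contamination changes the mean by at most $Cw\sqrt d$ and the covariance by at most $Cwd$ in nuclear norm. A coupling at distance $\delta\sqrt d$ changes them by at most $\delta\sqrt d$ and $C\delta d$. Now apply Theorem 2. ∎

Both conditions in (2) are therefore necessary, up to errors that vanish with $\gamma$. For small $\gamma$, changing the covariance by a fixed multiple of $d$ in nuclear norm requires $\log d=\Omega(1/|a|)$, matching Theorem 1.

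## 5 Applications

### 5.1 Sharpening Can Lower Likelihood

**Corollary 4.** Fix $k>1$ and $\nu\ge0$, and let $\pi$ be uniform on $\{-1,1\}^d$. There is $C$ such that, for all sufficiently small $\sigma$ and all $d,T\ge\sigma^{-C}$, one can alter a mass at most $e^{-\sqrt d}$ of $\pi$ so that the resulting data density $\tilde p$ has these properties:

- With probability at least $0.99$, a data sample satisfies $\tilde p(X)\ge(20\sigma)^{-d}$.
- With probability at least $0.99$, a TSR sample satisfies $\tilde p(X)\le5^d$.

*Proof.* Apply the construction of Theorem 1 with a small fixed $\delta$ and with $\pi'$ uniform on $[-\sqrt3,\sqrt3]^d$. Both covariances equal $I$.

With probability at least $0.99$, a data sample lies within $\sigma\sqrt{2d}$ of a vertex. There,
$$
\tilde p\ge\tfrac12\,2^{-d}(2\pi\sigma^2)^{-d/2}e^{-d}\ge(20\sigma)^{-d}.
$$

A TSR sample $X$ can be coupled to $U\sim\pi'$ with $\mathbb E|X-U|^2\le(\delta+\sigma)^2d$. Since $\Pr(|U_i|\le0.4)>0.23$, the inequalities of Hoeffding and Markov show that, with probability at least $0.99$, at least $d/5$ coordinates satisfy $|X_i|\le1/2$. We bound each component of the trail on this event.

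If $\theta\le0.01$, every coordinate of every centre has magnitude at least $3/4$. The component density at $X$ is then at most $(2\pi\sigma^2)^{-d/2}e^{-d/(160\sigma^2)}\le1$.

If $\theta>0.01$, every coordinate contains an independent uniform summand of width greater than $1/5$, because the rescaling factor in Appendix B is at least $1/\sqrt2$. The component density is then at most $5^d$ everywhere. ∎

Sharpening thus loses at least $d\log(1/(100\sigma))$ in log-likelihood under the very distribution whose scores it uses.

### 5.2 Moving to an Orthogonal Subspace

For even $d$, let $\pi$ be uniform on $\{\pm1\}^{d/2}\times\{0\}^{d/2}$, and let $\pi'$ exchange the two blocks. Condition (2) holds for both sharpening and flattening. In the regime of Theorem 1, we obtain a finite Gaussian mixture whose centres lie in one subspace with overwhelming probability, while TSR approximates a mixture centred in the orthogonal subspace.

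### 5.3 Accurate Scores for Clean Data

The planted mass can also be read as model error. Let $\tilde s_t$ be the score associated with $\tilde\pi$, and let $\psi$ be the posterior probability of $\rho$. Then $|\tilde s_t-s_t|\le6K\psi\sqrt d/t$ and $\mathbb E_{p_t}\psi\le w/(1-w)\le2w$. Hence
$$
\mathbb E_{p_t}|\tilde s_t-s_t|^2\le72K^2\,d\,e^{-d/D}/t^2 .
$$
In the regime of Theorem 1, a score model can therefore be exponentially accurate for the clean data and still be redirected when TSR is switched on.

## 6 Discussion

We have characterized the regular targets that weak TSR can reach from nearly regular data in high dimension. This does not contradict the analysis of Xu et al., which fixes the mixture and lets its components become narrow. Here the dimension grows, and the planted centres need not be well separated.

There are several limitations. The constants, including the exponent $C_0$, are large and unoptimized. The examples restrict what can be proved, and do not show that a particular trained network contains such a trail. We do not treat time discretization or characterize irregular targets. Finding the optimal polynomial dimension for targets with unchanged covariance remains open.

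## Impact Statement

This work is theoretical. It suggests that a model validated under ordinary sampling should be evaluated again when its scores are rescaled.

## A Proof of the Guarantees for Arbitrary Centres

We state two lemmas, prove Theorem 2, and then prove the lemmas.

**Notation.**

- Translate so that $\pi$ has mean zero. Its support then has radius at most $10K\sqrt d$. Constants in this appendix depend only on $K$.
- A dot denotes differentiation in $\tau$. The law of $X_t$ is $q_t$, and $H_t=\mathrm{KL}(q_t\|p_t)$.
- Given $X_t$, draw $\mu$ from the posterior proportional to $\pi(\mathrm d\mu)e^{-|X_t-\mu|^2/2t}$. Its conditional mean is $m_t(X_t)=X_t+ts_t(X_t)$.
- Put $Z=(X_t-\mu)/\sqrt t$ and $\varepsilon_t=\mathbb E|Z|^2/d-1$. Thus $s_t(X_t)=-\mathbb E[Z\mid X_t]/\sqrt t$.
- We often use $r_t\in[1/K,K]$, $\ r_t-1=r_ta/t$, $\ |a|/t\le K$, and $|a|/\sigma\le\sqrt{K|a|}\le C$.

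**Standard facts** (see Bakry et al., 2014). Say that $P$ satisfies $\mathrm{LSI}(L)$ if $\mathrm{KL}(Q\|P)\le\frac L2\mathbb E_Q|\nabla\log(Q/P)|^2$ for all $Q$.

1. $\mathrm{LSI}(L)$ implies the Poincaré inequality $\mathrm{Var}_Pf\le L\,\mathbb E_P|\nabla f|^2$ and the transport inequality $W_2^2(Q,P)\le2L\,\mathrm{KL}(Q\|P)$.
2. A $(1/L)$-strongly log-concave law satisfies $\mathrm{LSI}(L)$.
3. $\mathrm{LSI}(L)$ is preserved by products, and becomes $\mathrm{LSI}(\ell^2L)$ under an $\ell$-Lipschitz map.

We also use Prékopa's theorem, which implies that orthogonal projections preserve strong log-concavity with the same constant.

### A.1 Proof of Theorem

**Lemma A.1.** We have $H_t\le Ca^2d/t^2$ and $|\varepsilon_t|\le C|a|/t$. There is a standard Gaussian $G$, independent of $\mu$, with $\mathbb E|Z-G|^2\le2H_t$. Moreover,
$$
\frac{\mathrm d}{\mathrm d\tau}(t^2H_t)\le-\lambda td\,\varepsilon_t\Big(\varepsilon_t+\frac at\Big)+\frac{C|a|^3d}{t^2}. \tag{3}
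$$

**Lemma A.2.** For a symmetric matrix $S$, put $\Gamma_S=X_t^\top S(m_t(X_t)-X_t)+t\operatorname{tr}S$. Then
$$
\mathrm d\big(X_t^\top SX_t-t\operatorname{tr}S\big)=\frac{2\lambda r_t}{t}\big(\Gamma_S-a\operatorname{tr}S\big)\mathrm d\tau+2\sqrt\nu\,SX_t\cdot\mathrm dB_\tau, \tag{4}
$$
and
$$
|\mathbb E\Gamma_S|\le C\|S\||a|d\,(1+t^{-1/2}),\qquad
\mathbb E|\Gamma_S|\le C\|S\|\big(|a|d+t\sqrt d\big)(1+t^{-1/2}). \tag{5}
$$
Also, $\mathbb E\Gamma_I=-td\,\varepsilon_t+O(|a|d/\sqrt t)$.

*Proof of Theorem 2.*

**Mean.** By Lemma A.1,
$$
\Big|\frac{\mathrm d}{\mathrm d\tau}\mathbb EX_t\Big|=\frac{\lambda r_t|\mathbb EZ|}{\sqrt t}\le C|a|\sqrt d\,t^{-3/2}.
$$
The integral over $t\ge\sigma^2$ is at most $C|a|\sqrt d/\sigma\le C\sqrt{|a|d}$.

**Total variance.** Let $U_t=\mathbb E|X_t|^2-td$, so that $U_T=\mathrm{Var}\,\pi$. Lemmas A.1 and A.2 give
$$
\dot U_t=-2\lambda d\,(\varepsilon_t+a/t)+O(|a|d\,t^{-3/2}).
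$$
Adding $a/2$ times this identity to (3) completes a square:
$$
\frac{\mathrm d}{\mathrm d\tau}\Big(t^2H_t+\frac a2U_t\Big)\le-\lambda td\Big(\varepsilon_t+\frac at\Big)^2+Ca^2d\,t^{-3/2}.
$$
Since $H_T=0$ and $H_{\sigma^2}\ge0$, integration yields $a(U_{\sigma^2}-U_T)\le Ca^2d/\sigma$. Finally,
$$
\mathrm{Var}\,q-\mathrm{Var}\,p=U_{\sigma^2}-U_T-|\mathbb EX_{\sigma^2}|^2 .
$$
Together with (a), this proves (b).

**Covariance.** By (a), it suffices to compare second-moment matrices. For $\|S\|\le1$, equations (4) and (5) give
$$
\big|\mathbb E_q\,x^\top Sx-\mathbb E_p\,x^\top Sx\big|\le C|a|d\int_{\sigma^2}^T(t^{-1}+t^{-3/2})\,\mathrm dt .
$$
This proves (c) when $T\le Kd$.

For $T>Kd$, compare with the sampler started from $p_{Kd}$. By Pinsker's inequality and Lemma A.1, the two outputs differ by at most $C|a|$ in total variation.

Both outputs have fourth moment at most $Cd^2$. Indeed, with $\Pi_t=((\sigma^2-a)/(t-a))^\lambda$, variation of constants gives
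$$
X_{\sigma^2}=\Pi_TX_T+\int_{\sigma^2}^T\frac{\lambda\Pi_t}{t-a}\,m_t(X_t)\,\mathrm dt+\sqrt\nu\int\Pi_t\,\mathrm dB .
$$
For every $T$, we have $\Pi_T\le1$ and $\Pi_T^2T\le C$. The middle term has norm at most $10K\sqrt d$. The last term is Gaussian with variance at most $\sigma^2-a$ per coordinate.

A maximal coupling and Cauchy–Schwarz now bound the difference between the two second-moment matrices by $C\sqrt{|a|}\,d$ in nuclear norm. ∎

### A.2 Proof of Lemmas

*Proof of Lemma A.1.* The law of $(\mu,Z)$ has relative entropy $H_t$ with respect to $\pi\otimes N(0,I)$. The chain rule and the Gaussian transport inequality, applied conditionally on $\mu$, give the coupling with $G$.

Since Gaussians maximize entropy at a given second moment,
$$
H_t\ge\frac d2\big(\varepsilon_t-\log(1+\varepsilon_t)\big)\ge\frac{d\,\varepsilon_t^2}{4(1+|\varepsilon_t|)}. \tag{6}
$$

On $[\sigma^2,T]$, the drift in (1) is linear plus a bounded function with bounded derivatives. The densities are smooth and positive with Gaussian tails, and the usual integrations by parts apply. The density $p_t$ solves the Fokker–Planck equation of (1) with $r_t$ replaced by $1$. Thus, with $J_t=\mathbb E|\nabla\log(q_t/p_t)|^2$,
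$$
\dot H_t=-\frac\nu2J_t+\lambda(r_t-1)\,\mathbb E\big[s_t\cdot\nabla\log(q_t/p_t)\big].
$$
The last expectation equals $-\mathbb E[\Delta p_t/p_t]=-d\varepsilon_t/t$. Therefore
$$
\dot H_t=-\frac\nu2J_t-\frac{\lambda r_ta\,d\,\varepsilon_t}{t^2},
\qquad
J_t\ge\frac{d\,\varepsilon_t^2}{t(1+|\varepsilon_t|)}, \tag{7}
$$
where the inequality uses Cauchy–Schwarz and $\mathbb E|s_t|^2\le d(1+\varepsilon_t)/t$.

Put $y=\sqrt{H_t/d}$. Equation (6) gives $|\varepsilon_t|\le2y+4y^2$, and then (7) gives
$$
\frac{\mathrm d}{\mathrm d\tau}y^2\le\frac{C|a|}{t^2}(y+y^2).
$$
Initially $y=0$, so $1+y\le e^{C|a|/t}$. As $|a|/t\le K$, both $y$ and $|\varepsilon_t|$ are at most $C|a|/t$.

Finally, (6) and (7) imply
$$
\frac{\mathrm d}{\mathrm d\tau}(t^2H_t)=-2tH_t+t^2\dot H_t
\le-\frac{\lambda td\,\varepsilon_t^2}{1+|\varepsilon_t|}-\lambda r_ta\,d\,\varepsilon_t .
$$
Replacing the denominator and $r_t$ by $1$ costs at most $C|a|^3d/t^2$, which proves (3). ∎

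*Proof of Lemma A.2.* Itô's formula gives the drift $2\lambda(r_tX_t^\top Ss_t+\operatorname{tr}S)$. Substituting $t/r_t=t-a$ gives (4). Next,
$$
\Gamma_S=-\mathbb E\big[t(Z^\top SZ-\operatorname{tr}S)+\sqrt t\,\mu^\top SZ\ \big|\ X_t\big].
$$
Replacing $Z$ by $G$ changes the integrand by at most $C\|S\|(t+\sqrt t)|a|d/t$ in $L^1$. After the replacement, it has mean zero and $L^2$ norm at most $C\|S\|(t+\sqrt t)\sqrt d$. This proves (5). For $S=I$, replace $Z$ by $G$ in the second term only. ∎

## B Proof of Redirection

We define the trail, state two lemmas about its components, and then follow the sampler along it.

### B.1 Construction

Translate so that the common mean is zero. Put $\Sigma=\mathrm{Cov}\,\pi$. Letting $t\to\infty$ in the definition of regularity shows that both covariances are at most $KI$.

We choose constants in this order: small $h,\kappa_0\in(0,1/2]$, then a large $\Lambda$, then a small $a_0$. All depend only on $K$ and $\delta$. Below, $C$ may depend on $K,h,\kappa_0$, but not on $\Lambda$, $a$, $d$ or $T$. Set
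$$
\kappa=\begin{cases}\Lambda|a|\log(1/|a|)&\text{if }\mathrm{Cov}\,\pi'=\Sigma,\\ \kappa_0&\text{otherwise.}\end{cases}
$$
For small $a_0$, we have $\Lambda|a|\log(1/|a|)\le\kappa\le\kappa_0$ in both cases.

Let $\mu\sim\pi$ and $\mu'\sim\pi'$ be independent, and put $\mu''=\sqrt{1-\operatorname{sgn}(a)\kappa}\;\mu'$. Define
$$
\pi_\theta=\mathrm{Law}\big(\sqrt{1-\theta}\,\mu+\sqrt\theta\,\mu''\big),\qquad p_t^\theta=\pi_\theta*N(0,tI).
$$
The covariance of $\pi_\theta$ is $\Sigma_\theta=\Sigma+\theta M$, where $M=\mathrm{Cov}\,\mu''-\Sigma$.

In both cases $\|M\|\le C\kappa$, and (2) gives $-\operatorname{sgn}(a)\operatorname{tr}M\ge\kappa d/K$. Consequently,
$$
\|M\|_F^2\asymp\kappa^2d,\qquad b:=-\frac{a\operatorname{tr}M}{\|M\|_F^2}\asymp\frac{|a|}{\kappa}.
$$
For large $\Lambda$, this implies $2\log(1/|a|)\le1/b\le C/|a|$.

With $n=\lceil a^{-2}\rceil$, the planted distribution is
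$$
\rho=\frac1n\sum_{j=1}^n\pi_{j/n}.
$$
Before translation, its support lies in $B(0,5K\sqrt d)$. It is finitely supported whenever $\pi$ and $\pi'$ are.

We use three noise levels:
$$
t_0=\max(\sigma^2,h),\qquad t_1=a^{-16},\qquad t_2=t_1e^{2K/b}.
$$
Since $t_2^3\le e^{C\kappa/|a|}$, we can choose $C_0$ so that $D\ge t_2^3$. Then $T\ge t_2$, $\ d\ge t_2^6$, $\ w\le1/2$, and
$$
\log(n/w)\le2d/t_2^3. \tag{8}
$$

### B.2 Proof of Theorem

**Lemma B.1.** For $\theta\in[0,1]$ and $t\ge h$, the law $p_t^\theta$ satisfies $\mathrm{LSI}(Ct)$.

**Lemma B.2.** Let $8K\le t\le\sqrt d$, and let $P$ be the image of $p_t^\theta$ under $x\mapsto x/\sqrt t$. Define $R_\theta$ by
$$
\log\frac{\mathrm dP}{\mathrm dN(0,I)}(z)=\frac{z^\top\Sigma_\theta z-\operatorname{tr}\Sigma_\theta}{2t}-\frac{\|\Sigma_\theta\|_F^2}{4t^2}+R_\theta(z). \tag{9}
$$
Then $W_2(P,N(0,I))\le C\sqrt d/t$. If $z$ is any random vector whose law is within $C_1\sqrt d/t$ of $N(0,I)$ in $W_2$, then
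$$
\mathbb E|\nabla R_\theta(z)|^2\le Cd\,t^{-3},\qquad \mathbb E|R_\theta(z)|\le Cd\,t^{-5/2},
$$
where $C$ also depends on $C_1$.

*Proof of Theorem 1.* Run (1) for $\tilde\pi$. The lemmas of Appendix A apply. We measure progress along the trail by
$$
\xi_t=\frac{X_t^\top MX_t-t\operatorname{tr}M-\operatorname{tr}(M\Sigma)}{\|M\|_F^2}.
$$
Under $p_t^\theta$, this statistic has mean $\theta$.

Start a clock $\ell$ at $t_2$, with $\mathrm d\ell=2\lambda r_t\,\mathrm d\tau/t$. Equation (4) becomes
$$
\mathrm d\xi=(\Gamma+b)\,\mathrm d\ell+\mathrm d\mathcal M,\qquad \Gamma=\Gamma_M/\|M\|_F^2, \tag{10}
$$
where the martingale $\mathcal M$ starts at zero. Since $\mathbb E|X_t|^2\le Ctd$ for $t\ge t_0$, Doob's inequality gives
$$
\mathbb E\sup_{t_0\le t\le t_2}|\mathcal M_t|^2\le\frac{Ct_2^2}{\kappa^2d}\le Ca^4. \tag{11}
$$

**Step 1: The sample stays near the trail.** Fix $t\ge t_0$, and draw a component label $\theta$ from its posterior given $X_t$. The chain rule gives
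$$
\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X_t\mid\theta)\,\|\,p_t^\theta\big)\le H_t .
$$
By Lemmas A.1 and B.1, there is a coupling with
$$
X'\mid\theta\sim p_t^\theta,\qquad \mathbb E|X_t-X'|^2\le Ca^2d/t. \tag{12}
$$
For $t\in[t_1,t_2]$, the first claim of Lemma B.2 now shows that $z=X_t/\sqrt t$ is within $C\sqrt d/t$ of a standard Gaussian in $W_2$. Thus the remainder estimates apply to $z$. The same coupling shows that, for every fixed matrix $S$,
$$
\mathbb E|z^\top Sz-\operatorname{tr}S|\le C\|S\|(\sqrt d+d/t)\le C\|S\|\,d/t. \tag{13}
$$
In particular, $\mathbb E|\xi_{t_2}|\le C/\kappa$.

**Step 2: The posterior follows the statistic.** Let $t\in[t_1,t_2]$. Write $w_\theta\ge w/n$ for the mixture weights, $\psi_\theta$ for the posterior weights, and $\bar\theta=\sum_\theta\theta\psi_\theta$. Completing the square in (9) gives
$$
\psi_\theta\propto w_\theta e^{L_\theta},\qquad L_\theta=-\beta(\theta-\xi_t)^2+R_\theta(z),\qquad \beta=\frac{\|M\|_F^2}{4t^2}.
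$$
For every grid point $\theta_*$,
$$
\sum_\theta\psi_\theta L_\theta=\log\sum_\theta w_\theta e^{L_\theta}+\sum_\theta\psi_\theta\log\frac{\psi_\theta}{w_\theta}\ \ge\ L_{\theta_*}-\log(n/w).
$$
Let a hat denote projection onto $[0,1]$, and choose $\theta_*$ nearest to $\xi_t$. Then
$$
(\theta-\xi_t)^2\ge(\theta-\hat\xi_t)^2+(\hat\xi_t-\xi_t)^2,\qquad
(\theta_*-\xi_t)^2\le n^{-2}+(\hat\xi_t-\xi_t)^2 .
$$
By Jensen's inequality,
$$
(\bar\theta-\hat\xi_t)^2\le n^{-2}+\beta^{-1}\Big(2\max_\theta|R_\theta(z)|+\log(n/w)\Big).
$$
Bound the maximum by the sum. Lemma B.2, equation (8), and the bounds $\kappa\ge|a|$ and $t\ge a^{-16}$ give
$$
\mathbb E(\bar\theta-\hat\xi_t)^2\le a^4+\frac{Cn}{\kappa^2\sqrt t}\le Ca^4. \tag{14}
$$

**Step 3: There is no restoring force inside the trail.** Differentiating (9) shows that the denoiser of component $\theta$ is
$$
m^\theta=\Sigma_\theta z/\sqrt t+\sqrt t\,\nabla R_\theta(z).
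$$
By (13) and Lemma B.2,
$$
\mathbb E\big|X_t^\top Mm^\theta-\operatorname{tr}(M\Sigma_\theta)\big|\le C\kappa d/\sqrt t .
$$
The full denoiser is $m=\sum_\theta\psi_\theta m^\theta$, and
$$
\Gamma=\frac{X_t^\top Mm-\operatorname{tr}(M\Sigma)}{\|M\|_F^2}-\xi_t .
$$
Hence $\mathbb E|\Gamma-(\bar\theta-\xi_t)|\le Cn/(\kappa\sqrt t)\le Ca^2$. With (14), we obtain
$$
\mathbb E\big|\Gamma-(\hat\xi_t-\xi_t)\big|\le Ca^2\qquad(t_1\le t\le t_2). \tag{15}
$$

**Step 4: The sample reaches the end.** The function $g(y)=b+\hat y-y$ is nonincreasing and $1$-Lipschitz. By (10), (11) and (15), the process $\zeta=\xi-\mathcal M$ satisfies
$$
\frac{\mathrm d\zeta}{\mathrm d\ell}=g(\zeta)+\mathcal E_\ell,\qquad \mathbb E|\mathcal E_\ell|\le Ca^2 .
$$
Let $y$ solve $\mathrm dy/\mathrm d\ell=g(y)$ with $y(0)=\xi_{t_2}$. Since $g$ is nonincreasing, $|\zeta-y|\le\int|\mathcal E_\ell|\,\mathrm d\ell$.

Between $t_2$ and $t_1$, the clock advances by at least $2/b$ and at most $C/b$. When $y<0$ we have $g(y)\ge-y$, so after clock time $1/b$ we have $y\ge-|\xi_{t_2}|e^{-1/b}$. When $y\le1$ we have $g(y)\ge b$, so at the end $y\ge1-|\xi_{t_2}|e^{-1/b}$. Since $e^{-1/b}\le a^2$,
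$$
\mathbb E(1-\xi_{t_1})_+\le\frac{Ca^2}{\kappa}+\frac{Ca^2}{b}+Ca^2\le C|a|. \tag{16}
$$

**Step 5: The sample does not return.** For $t_0\le t\le t_1$ we have $t/\sqrt d\le|a|$. The second estimate in (5) therefore gives $\mathbb E|\Gamma|\le C|a|/\kappa$. By (10) and (11),
$$
\mathbb E|\xi_{t_0}-\xi_{t_1}|\le\frac{C|a|}{\kappa}\log\frac{t_1}{t_0}+Ca^2\le\frac C\Lambda. \tag{17}
$$

**Step 6: Identifying the output.** Use (12) at $t_0\in[h,K]$. Replacing $X_{t_0}$ by $X'$ changes the statistic by at most $C|a|/\kappa$ in $L^1$. Given $\theta$, the statistic at $X'$ has mean $\theta$. By the Poincaré inequality, its variance is at most $C/(\kappa^2d)$. Together with (16) and (17), this yields
$$
\mathbb E(1-\theta)\le C/\Lambda .
$$
The defining coupling of the trail gives $W_2^2(\pi_\theta,\pi_1)\le C(1-\theta)d$. Thus
$$
W_2(q_{t_0},p_{t_0}^1)\le C\sqrt{d/\Lambda}.
$$

If $t_0=\sigma^2$, sampling is complete. Otherwise $t_0=h$. Lemma A.1 gives $\mathbb E|s_t(X_t)|^2\le C_Kd/t$, so the remaining displacement has $L^2$ norm at most $C_K\sqrt{hd}$, where $C_K$ depends on $K$ alone. In both cases,
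$$
W_2(p^1_{t_0},p^1_{\sigma^2})\le\sqrt{hd},\qquad W_2(\pi_1,\pi')\le\kappa_0\sqrt{Kd}.
$$
Altogether,
$$
\frac1{\sqrt d}\,W_2\big(\mathrm{TSR}(\tilde\pi),\pi'*N(0,\sigma^2I)\big)\le C_K(\sqrt h+\kappa_0)+\frac{C}{\sqrt\Lambda}.
$$
Choose $h$ and $\kappa_0$ to make the first term at most $\delta/2$, and then $\Lambda$ to do the same for the second.

For the sampler run on $\pi$ itself, Lemmas A.1 and B.1 give $W_2(q_{t_0},p^0_{t_0})\le C|a|\sqrt d$. The same displacement estimate proves the claim for clean data. ∎

### B.3 Proof of Lemmas

*Proof of Lemma B.1.* For $\theta\in\{0,1\}$, the posterior covariance $\mathsf C(x)$ is at most $2KI$, and
$$
\nabla^2\log p_t^\theta=-I/t+\mathsf C/t^2 .
$$
For $t\ge4K$, the law $p_t^\theta$ is therefore $1/(2t)$-strongly log-concave and satisfies $\mathrm{LSI}(2t)$.

For $h\le t<4K$, transport $p_{4K}^\theta$ by its exact probability flow ODE. The velocity has symmetric Jacobian at most $KI/t^2$, so the flow map is $e^{K/h}$-Lipschitz. This proves the claim at both endpoints.

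For general $\theta$, the law $p_t^\theta$ is the image of $p_t^0\otimes p_t^1$ under the $1$-Lipschitz map $(x,x')\mapsto\sqrt{1-\theta}\,x+\sqrt\theta\,x'$. ∎

*Proof of Lemma B.2.*

**Derivative bounds.** The last map is an orthogonal projection in suitable coordinates. Hence $p_{4K}^\theta$ is $1/(8K)$-strongly log-concave for every $\theta$.

Regard $Y\sim p_{4K}^\theta$ as observed with Gaussian noise of variance $u=t-4K\ge t/2$. Its posterior given the observation $x$ has Poincaré constant at most $8K$, and so has covariance at most $8KI$. Let $\bar Y=Y-\mathbb E[Y\mid x]$. For a unit vector $v$ and a symmetric matrix $S$, the Poincaré and Cauchy–Schwarz inequalities give
$$
\big|\partial_v\operatorname{tr}\big(S\,\mathrm{Cov}(Y\mid x)\big)\big|
=\frac1u\big|\mathrm{Cov}(\bar Y^\top S\bar Y,\ v\cdot Y\mid x)\big|\le\frac{C\|S\|_F}{t}.
$$
Let $m$ and $\mathsf C$ be the posterior mean and covariance for the prior $\pi_\theta$. We have two expressions for the same Hessian:
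$$
\nabla^2\log p_t^\theta=-\frac It+\frac{\mathsf C}{t^2}=-\frac Iu+\frac{\mathrm{Cov}(Y\mid x)}{u^2}.
$$
In the variable $z=x/\sqrt t$, it follows that
$$
0\preceq\mathsf C(z)\preceq CI,\qquad \|\mathsf C(z)-\mathsf C(z')\|_F\le C|z-z'|/\sqrt t. \tag{18}
$$

**Estimates under $P$.** Differentiating (9) gives
$$
\nabla R_\theta=m/\sqrt t-\Sigma_\theta z/t,\qquad \nabla^2R_\theta=(\mathsf C-\Sigma_\theta)/t .
$$
By Lemma B.1, the Poincaré constant of $P$ is at most $C$. Since $\nabla_zm=\mathsf C/\sqrt t$, we get
$$
\|\Sigma_\theta-\mathbb E_P\mathsf C\|=\|\mathrm{Cov}_P\,m\|\le C/t .
$$
Equation (18) gives $\mathbb E_P\|\mathsf C-\mathbb E_P\mathsf C\|_F^2\le Cd/t$. Thus $\mathbb E_P\|\nabla^2R_\theta\|_F^2\le Cd/t^3$. Because $\mathbb E_P\nabla R_\theta=0$, two applications of the Poincaré inequality give
$$
\mathbb E_P|\nabla R_\theta|^2\le Cd/t^3,\qquad \mathrm{Var}_PR_\theta\le Cd/t^3. \tag{19}
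$$

Let $Q=N(0,I+\Sigma_\theta/t)$, which has the same mean and covariance as $P$. The vector $\nabla\log(P/Q)$ differs from $\nabla R_\theta$ by at most $C|z|/t^2$. The log-Sobolev inequality for $Q$ therefore gives $\mathrm{KL}(P\|Q)\le Cd/t^3$. Since the first two moments match,
$$
\mathrm{KL}\big(P\|N(0,I)\big)=\mathrm{KL}(P\|Q)+\mathrm{KL}\big(Q\|N(0,I)\big)=\frac{\|\Sigma_\theta\|_F^2}{4t^2}+O(d/t^3).
$$
The transport inequality now proves $W_2(P,N(0,I))\le C\sqrt d/t$.

The first term on the right of (9) has $P$-expectation $\|\Sigma_\theta\|_F^2/(2t^2)$, so $\mathbb E_PR_\theta=O(d/t^3)$. By (19) and $t\le\sqrt d$, we conclude that $\mathbb E_P|R_\theta|\le Cd\,t^{-5/2}$.

**Changing the law.** Couple the given vector $z$ to $z'\sim P$ with $\mathbb E|z-z'|^2\le Cd/t^2$. The gradient $\nabla R_\theta$ is $C/t$-Lipschitz, so its bound in (19) transfers to $z$. Finally,
$$
\mathbb E|R_\theta(z)-R_\theta(z')|\le\mathbb E\big[|\nabla R_\theta(z')|\,|z-z'|\big]+\frac Ct\,\mathbb E|z-z'|^2\le Cd\,t^{-5/2}. \qquad ∎
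$$
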